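\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{\bf A short proof of Ouchti's rate of convergence for stopped sums of martingale differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract:} We give a short proof of Ouchti's Berry--Esseen bound for a martingale stopped when its conditional variances add up to $n$. The conditional variances are assumed to have a divergent sum. Each conditional absolute third moment is assumed to be at most $Y_k$ times the conditional variance, with $(Y_k)$ adapted and nondecreasing. The proof keeps Ouchti's leading constant, holds for every $n$, and needs only the first moment of $Y$ at the stopping time instead of the fourth.

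\begin{center}
\bf Une preuve courte de la vitesse de convergence d'Ouchti pour les sommes arr\^et\'ees de diff\'erences de martingale
\end{center}

\noindent\textsc{R\'esum\'e:} Nous red\'emontrons bri\`evement la borne d'Ouchti, sous les m\^emes hypoth\`eses sur les moments conditionnels, en rempla\c cant le moment d'ordre quatre du majorant $Y$ par son esp\'erance.

\section{Introduction}

Throughout, $(X_k)_{k\ge1}$ is a square integrable martingale difference sequence for a filtration $(\F_k)_{k\ge0}$. That is, $X_k$ is $\F_k$-measurable, $\E X_k^2<\infty$ and $\E(X_k|\F_{k-1})=0$. We write $\phi$ for the standard normal distribution function and $I_B$ for the indicator of an event $B$. For $k\ge0$ and $n\ge1$, put
$$S_k=\sum_{j=1}^kX_j,\qquad \sigma_k^2=\E(X_{k+1}^2|\F_k),\qquad
\nu(n)=\inf\Bigl\{k\ge1:\ \sum_{j=0}^k\sigma_j^2\ge n\Bigr\}.$$
We always assume that $\sum_k\sigma_k^2=\infty$ a.s., so that $\nu(n)$ is a finite stopping time. On the event $\{\sigma_0^2<n\}$, the equation
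\begin{equation}\label{gamma}
\sum_{j=0}^{\nu(n)-1}\sigma_j^2+\gamma(n)\,\sigma_{\nu(n)}^2=n
\end{equation}
determines $\gamma(n)\in(0,1]$. On $\{\sigma_0^2\ge n\}$ we have $\nu(n)=1$, and we set $\gamma(n)=0$. Finally, let
$$S'_{\nu(n)}=S_{\nu(n)}+\sqrt{\gamma(n)}\,X_{\nu(n)+1},$$
$$F_n(x)=\mathbb P(S_{\nu(n)}\le x\sqrt n),\qquad H_n(x)=\mathbb P(S'_{\nu(n)}\le x\sqrt n).$$
These are the notations of Ouchti \cite{Ou}. Our $S'_{\nu(n)}$ agrees a.s.\ with his wherever \eqref{gamma} has a nonnegative solution.

For uniformly bounded differences, Ibragimov (\cite{Ib}, 1963) proved that $F_n$ and $H_n$ approach $\phi$ at the rate $n^{-1/4}$. Ouchti (\cite{Ou}, 2005) replaced boundedness by condition \eqref{hyp} below, which involves a random sequence $(Y_k)$, and gave explicit constants. For nonrandom $Y_k$, El Machkouri and Ouchti (\cite{EO}, 2007) and Fan (\cite{Fan}, 2019) developed the method of Bolthausen (\cite{Bo}, 1982). In particular, for constant $Y_k$, Fan's Corollary~2.1 gives the better rate $n^{-1/2}\log n$, by a longer argument and with an unspecified constant. We do not recover that rate. Related bounds in Wasserstein distance are due to R\"ollin (\cite{Ro}, 2018) and to Dedecker, Merlev\`ede and Rio (\cite{DMR}, 2022).

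The purpose of this note is to simplify the proof of Ouchti's theorem. Like him, we use Esseen's inequality and the process $e^{itS_k}$ multiplied by a Gaussian weight. In \cite{Ou}, each step of this process leaves Taylor remainders of orders three and four. Their weighted sum is split according to the value of $\nu(n)$ and estimated by a summation by parts, which brings in $Y^4$. A further expansion then treats $S'_{\nu(n)}$. Here we bound the error of each step by $|t|Y_k$ times \emph{the increment of the weight itself}. The weight increases and stays in $[0,1]$, so the errors add up to at most $|t|Y_{\nu(n)}$ and no sum is left to estimate. The two stopped sums correspond to two stopping times of the same process.

The elementary inequality behind this, Lemma~\ref{lem}, is not new. It follows, even with an extra factor $1/2$, from inequality (9) of Shevtsova \cite{Sh}, which rests on the zero bias estimate of Goldstein \cite{Go} and Tyurin \cite{Ty}. We do not use these results: the version we need is proved in a few lines with the differential equation of Tikhomirov \cite{Ti}. A stepwise comparison with an error linear in $|t|$ also appears in \cite[Proposition~5]{Gr}, for a restricted range of $t$ and with the sum of squared increments in the weight. Our contribution is to notice that Lemma~\ref{lem} makes Ouchti's scheme telescope for all $t$ and for random $Y_k$.

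\section{Main result}

\begin{theorem}\label{main}
Assume that $\sum_k\sigma_k^2=\infty$ a.s. Let $(Y_k)_{k\ge0}$ be a nonnegative, nondecreasing, adapted sequence such that
\begin{equation}\label{hyp}
\E(|X_{k+1}|^3|\F_k)\le Y_k\,\sigma_k^2\quad\text{a.s. for every }k\ge0.
\end{equation}
Then, for every $n\ge1$,
\begin{equation}\label{rate}
\max\Bigl\{\sup_{x\in\mathbb R}|F_n(x)-\phi(x)|,\ \sup_{x\in\mathbb R}|H_n(x)-\phi(x)|\Bigr\}
\le\frac{11\,(\E Y_{\nu(n)})^{1/2}}{\pi\,n^{1/4}}.
\end{equation}
\end{theorem}

This contains Theorem 1 of \cite{Ou}, which is stated there for large $n$.

\begin{cor}[Ouchti]
Assume that $\sum_k\sigma_k^2=\infty$ a.s., and that \eqref{hyp} holds for a nondecreasing adapted sequence with $Y_k\ge1$ and $\E Y_k^4<\infty$ for $k\ge1$. Put $a_n=(\E Y_{\nu(n)}^4)^{1/2}$. Then, for every $n\ge1$,
\begin{align*}
\sup_{x\in\mathbb R}|F_n(x)-\phi(x)|&\le\frac{a_n^{1/2}}{\pi n^{1/4}}
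\Bigl(11+\frac{3}{4n^{1/4}}+\frac{2}{9n^{1/2}}+\frac{1}{8n^{3/4}}\Bigr),\\
\sup_{x\in\mathbb R}|H_n(x)-\phi(x)|&\le\frac{a_n^{1/2}}{\pi n^{1/4}}
\Bigl(11+\frac{9}{4n^{1/4}}+\frac{2}{9n^{1/2}}+\frac{1}{8n^{3/4}}\Bigr).
\end{align*}
\end{cor}

Indeed, Theorem~\ref{main} applies once $Y_0$ is replaced by $\max(Y_0,0)$. Jensen's inequality and $a_n\ge1$ give $(\E Y_{\nu(n)})^{1/2}\le a_n^{1/4}\le a_n^{1/2}$.

A constant sequence $(Y_k)$ yields the three corollaries of \cite{Ou}, among them Ibragimov's result.

\begin{cor}
Assume that $\sum_k\sigma_k^2=\infty$ a.s., and that \eqref{hyp} holds with all $Y_k$ equal to a constant $M>0$. Then both suprema in \eqref{rate} are at most $11\sqrt M/(\pi n^{1/4})$. One may take $M=K$ if $|X_k|\le K$ a.s.\ for all $k$. One may take $M=K/\alpha$ if $\sigma_k^2\ge\alpha>0$ and $\E(|X_{k+1}|^3|\F_k)\le K$ a.s.\ for all $k$.
\end{cor}

\noindent\textbf{Example.} Let $R\ge1$ satisfy $\E R^2<\infty$ and $\E R^4=\infty$. Let $(\zeta_k)$ be independent symmetric signs, independent of $R$. Take $X_k=R\zeta_k$, and let $\F_k$ be generated by $R,\zeta_1,\dots,\zeta_k$. Condition \eqref{hyp} then reads $Y_k\ge R$, so no admissible $Y_k$ has a fourth moment. Theorem~\ref{main} with $Y_k=R$ still gives the rate $n^{-1/4}$.

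\section{Proof of Theorem}

The only result we quote is Esseen's smoothing inequality (\cite[p.~285]{Lo}; see also \cite[Section XVI.3]{Fe}): for a real random variable $W$ and $y>0$,
\begin{equation}\label{esseen}
\sup_{x\in\mathbb R}|\mathbb P(W\le x)-\phi(x)|\le
\frac1\pi\int_{-y}^y\bigl|\E e^{itW}-e^{-t^2/2}\bigr|\frac{dt}{|t|}+\frac{24}{\pi\sqrt{2\pi}\,y}.
\end{equation}
Fix $n$, and write $\nu=\nu(n)$ and $\gamma=\gamma(n)$. By Jensen's inequality and \eqref{hyp}, $\sigma_k^3\le Y_k\sigma_k^2$, so $\sigma_k\le Y_k$. In particular $Y_\nu\ge\max_{k\le\nu}\sigma_k>0$. We may assume that $\E Y_\nu<\infty$. The theorem will follow from one estimate: for $T=S_\nu$ and for $T=S'_\nu$,
\begin{equation}\label{cf}
\bigl|\E e^{itT}-e^{-nt^2/2}\bigr|\le\tfrac32\,|t|\,\E Y_\nu\qquad(t\in\mathbb R).
\end{equation}

\subsection{Proof of the Inequality (\ref{cf})}

\begin{lemma}\label{lem}
Let $\E X=0$, $\E X^2=\sigma^2$ and $\E|X|^3\le c\,\sigma^2$, where $c\ge0$. Then, for all real $t$,
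$$\bigl|\E e^{itX}-e^{-\sigma^2t^2/2}\bigr|\le c\,|t|\,\bigl(1-e^{-\sigma^2t^2/2}\bigr).$$
\end{lemma}

\noindent\textbf{Proof of Lemma.} Let $f(s)=\E e^{isX}$, let $X'$ be an independent copy of $X$, and put $D=X-X'$. Then
$$f'(s)+\sigma^2sf(s)=\E\bigl\{iXe^{isX'}\bigl(e^{isD}-1-isD\bigr)\bigr\},$$
because the three terms on the right have means $f'(s)$, $0$ and $\sigma^2sf(s)$. Since $\E|X|\le\sigma\le c$, the modulus of the right side is at most
$$\frac{s^2}2\,\E(|X|D^2)=\frac{s^2}2\bigl(\E|X|^3+\sigma^2\E|X|\bigr)\le c\,\sigma^2s^2 .$$
For $t\ge0$, integrating the derivative of $e^{\sigma^2s^2/2}f(s)$ therefore gives
$$\bigl|e^{\sigma^2t^2/2}f(t)-1\bigr|\le c\,t\int_0^t\sigma^2s\,e^{\sigma^2s^2/2}\,ds
=c\,t\,\bigl(e^{\sigma^2t^2/2}-1\bigr).$$
Divide by $e^{\sigma^2t^2/2}$. The case $t<0$ follows by conjugation. \hfill$\square$

\medskip
Fix $t$ and let $A=\{\sigma_0^2<n\}\in\F_0$. For $k\ge0$, the variable $\theta_k=I_{k<\nu}+\sqrt\gamma\,I_{k=\nu}$ is $\F_k$-measurable and lies in $[0,1]$. Define
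$$G_k=I_A\exp\Bigl(-\frac{t^2}2\Bigl(n-\sum_{j=0}^{k-1}\theta_j^2\sigma_j^2\Bigr)\Bigr),\qquad
Z_k=G_k\exp\Bigl(it\sum_{j=0}^{k-1}\theta_jX_{j+1}\Bigr).$$
The weight $G_{k+1}$ is $\F_k$-measurable, and $0\le G_k\le G_{k+1}\le I_A$ by \eqref{gamma}. Apply Lemma~\ref{lem} to the conditional law of $X_{k+1}$ given $\F_k$, at the point $\theta_kt$. This gives
\begin{align*}
\bigl|\E(Z_{k+1}-Z_k|\F_k)\bigr|
&=G_{k+1}\Bigl|\E\bigl(e^{it\theta_kX_{k+1}}\big|\F_k\bigr)-e^{-t^2\theta_k^2\sigma_k^2/2}\Bigr|\\
&\le|t|\,Y_k\,(G_{k+1}-G_k).
\end{align*}
Let $\tau$ be either of the stopping times $\nu$ and $\nu+1$. The event $\{k<\tau\}$ belongs to $\F_k$, and $Y_k\le Y_\nu$ on it. Since $|Z_k|\le1$ and $\tau<\infty$ a.s., bounded convergence gives
\begin{equation}\label{tel}
\begin{split}
|\E Z_\tau-\E Z_0|&=\lim_{N\to\infty}\Bigl|\sum_{k=0}^{N}\E\bigl\{I_{k<\tau}\,\E(Z_{k+1}-Z_k|\F_k)\bigr\}\Bigr|\\
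&\le|t|\,\E\Bigl\{Y_\nu\sum_{k\ge0}(G_{k+1}-G_k)\Bigr\}\le|t|\,\E(Y_\nu I_A).
\end{split}
\end{equation}
By \eqref{gamma}, the values of $Z$ that occur here are
$$Z_0=I_A\,e^{-nt^2/2},\qquad Z_{\nu+1}=I_A\,e^{itS'_\nu},\qquad
Z_\nu=I_A\,e^{itS_\nu}\,e^{-t^2\gamma\sigma_\nu^2/2}.$$
The Cauchy--Schwarz inequality shows that, for real $x$,
\begin{equation}\label{cs}
1-e^{-x^2/2}=\int_0^{x^2/2}e^{-s}\,ds\le\Bigl(\frac{x^2}2\int_0^\infty e^{-2s}\,ds\Bigr)^{1/2}=\frac{|x|}2.
\end{equation}
Hence $|Z_\nu-I_Ae^{itS_\nu}|\le\frac12|t|Y_\nu I_A$. For both choices of $T$, \eqref{tel} now yields
$$\bigl|\E\bigl\{(e^{itT}-e^{-nt^2/2})I_A\bigr\}\bigr|\le\tfrac32\,|t|\,\E(Y_\nu I_A).$$
On $A^c$ we have $T=X_1$, and both $\E(|X_1|\,|\F_0)$ and $\sqrt n$ are at most $\sigma_0\le Y_\nu$. Comparing each exponential with $1$ and using \eqref{cs}, we get
$$\bigl|\E\bigl\{(e^{itT}-e^{-nt^2/2})I_{A^c}\bigr\}\bigr|
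\le|t|\,\E\bigl\{(|X_1|+\tfrac12\sqrt n)I_{A^c}\bigr\}\le\tfrac32\,|t|\,\E(Y_\nu I_{A^c}).$$
Adding the last two inequalities proves \eqref{cf}.

\subsection{Proof of the Inequality (\ref{rate})}

Put $\varepsilon=\E Y_\nu/\sqrt n$ and $W=T/\sqrt n$. By \eqref{cf}, the integrand in \eqref{esseen} is at most $3\varepsilon/2$. Since $24/\sqrt{2\pi}<10$, the choice $y=2/\sqrt\varepsilon$ gives
$$\sup_{x\in\mathbb R}|\mathbb P(T\le x\sqrt n)-\phi(x)|
\le\frac1\pi\Bigl(3\varepsilon y+\frac{10}y\Bigr)=\frac{11\sqrt\varepsilon}\pi .$$
This is \eqref{rate}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Bo} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, \emph{Ann. Probab.} 10 (1982), 672--688.

\bibitem{DMR} J. Dedecker, F. Merlev\`ede and E. Rio, Rates of convergence in the central limit theorem for martingales in the non stationary setting, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58 (2022); arXiv:2101.06956.

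\bibitem{EO} M. El Machkouri and L. Ouchti, Exact convergence rates in the central limit theorem for a class of martingales, \emph{Bernoulli} 13 (2007); arXiv:math/0403385.

\bibitem{Fan} X. Fan, Exact rates of convergence in some martingale central limit theorems, \emph{J. Math. Anal. Appl.} 469 (2019); arXiv:1608.08887.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{Go} L. Goldstein, Bounds on the constant in the mean central limit theorem, \emph{Ann. Probab.} 38 (2010), 1672--1689.

\bibitem{Ib} I. A. Ibragimov, A central limit theorem for a class of dependent random variables, \emph{Theory Probab. Appl.} 8 (1963), 83--89.

\bibitem{Lo} M. Lo\`eve, \emph{Probability Theory}, Van Nostrand, 1955.

\bibitem{Ou} L. Ouchti, On the rate of convergence in the central limit theorem for martingale difference sequences, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005); arXiv:math/0403393.

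\bibitem{Ro} A. R\"ollin, On quantitative bounds in the mean martingale central limit theorem, \emph{Statist. Probab. Lett.} 138 (2018); arXiv:1710.09115.

\bibitem{Sh} I. Shevtsova, A square bias transformation: properties and applications, arXiv:1212.6775.

\bibitem{Ti} A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, \emph{Theory Probab. Appl.} 25 (1980), 790--809.

\bibitem{Ty} I. S. Tyurin, On the accuracy of the Gaussian approximation, \emph{Dokl. Math.} 80 (2009), 840--843.

\bibitem{Gr} \emph{A central limit theorem for the number of distinct partial sums of a random ordering of a finite abelian group}, preprint, arXiv:2612.43290.
\end{thebibliography}
\end{document}
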